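\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\aX}{\widetilde X}
\newcommand{\X}{X^{\mathscr G}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sd}{\mathsf{d}}
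\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp Weak Accuracy of Discretely Sampled Policies]{Sharp Weak Accuracy of Discretely Sampled Stochastic Policies with H\"older and Lipschitz Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In continuous-time reinforcement learning, a stochastic policy is executed by drawing actions on a time grid of mesh size $h$ and holding them between grid points. Jia, Ouyang and Zhang proved that the resulting state process approaches the diffusion with policy-averaged coefficients at weak order one if the coefficients are smooth, and at order $l/2$ if they are $l$-H\"older with $l<1$. We show that the true order also depends on the H\"older exponent $\gamma$ of the policy. For bounded coefficients with matching time regularity and a uniformly elliptic averaged diffusion matrix, the weak error is $O(h^{(l+\gamma)/2})$ when $l\neq1$ and $l+\gamma<2$. For Lipschitz coefficients and policies it is $O(h)$, with no logarithmic loss. The volatility may be controlled and may degenerate for individual actions, and the grid is arbitrary. Explicit examples give matching lower bounds. As a special case, the Euler--Maruyama scheme for a uniformly elliptic equation with bounded coefficients that are $\alpha$-H\"older in time and space, $\alpha\in(0,1]$, has weak order $\alpha$, twice the classical order of Mikulevi\v cius and Platen.
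\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Stochastic policies in continuous-time RL}
In the exploratory formulation of reinforcement learning (RL) due to Wang, Zariphopoulou and Zhou \cite{WZZ}, an agent controls a diffusion through a stochastic policy, which assigns a distribution of actions to each time and state. Algorithms are derived for the \emph{aggregated dynamics}, whose drift and diffusion matrix are the policy averages of the controlled ones. The data come from the \emph{sampled dynamics}, in which an action is drawn at each point of a grid $\mathscr G$ and kept until the next one. The weak error between the two processes is therefore a bias in the estimators that these algorithms use.

\subsection*{Execution of nonsmooth policies}
Jia, Ouyang and Zhang \cite{JOZ} quantified this error. Their Theorem 4.1 gives the order $O(|\mathscr G|)$ when the state coefficients have two spatial derivatives and the backward Kolmogorov equation has solutions with four. Their Theorem 4.2 treats bounded coefficients of parabolic H\"older regularity $l$ with an elliptic aggregated diffusion matrix, and gives the order
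\begin{equation}\label{eq:old}
l/2\quad\text{for } l\in(0,1),\qquad 1/(3-l)\quad\text{for } l\in(1,2),\qquad 1\quad\text{for } l\in(2,3).
\end{equation}
Many policies used in practice, such as softmax policies built on ReLU networks, are Lipschitz and no better. For them, \eqref{eq:old} guarantees only orders below $1/2$. This raises two questions.
\begin{description}
\item[Q1] How much regularity does first-order accuracy require?
\item[Q2] What is the exact order at lower regularity, and do the aggregated coefficients determine it?
\end{description}

\subsection*{Our contributions}
We answer both questions in the setting of \cite[Theorem 4.2]{JOZ}. Let $\gamma\in[0,l\wedge1]$ be the H\"older exponent of the policy in the state variable, measured for instance in total variation.
\begin{itemize}
\item For $l\ne1$, the weak order is $\min\{(l+\gamma)/2,1\}$, with one logarithmic factor when $l+\gamma=2$, provided that the coefficients have this H\"older exponent in time (Theorem \ref{thm:holder}). The case $\gamma=0$ needs no assumption beyond those of \cite{JOZ} and raises $1/(3-l)$ to $l/2$. The case $\gamma=l<1$ doubles the order in \eqref{eq:old}.
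\item Lipschitz coefficients and a Lipschitz policy already give order one, with no logarithm (Theorem \ref{thm:lip}).
\item These orders are optimal, including the logarithm (Theorem \ref{thm:lower}). The examples also show that policies with the same aggregated dynamics can have different orders.
\item The same bounds hold for the bias of policy evaluation. They also double the classical weak order of the Euler--Maruyama scheme with a H\"older diffusion coefficient (Section \ref{sec:appl}).
\end{itemize}
We do not treat unbounded coefficients or degenerate aggregated diffusion matrices. For smooth models of that kind, \cite[Theorem 4.1]{JOZ} remains the relevant result.

\subsection*{Our approaches and key technical challenges}
As in \cite{TT,MP,JOZ}, the backward Kolmogorov equation reduces the problem to estimating the expected increment, over one time step, of a function of regularity $l$. Conditionally on the current state this increment has size $|\mathscr G|^{l/2}$, and no better bound holds. To leading order, however, it is a second difference. We integrate it against the law of the sampled state and show that this law has $\gamma$ derivatives in a suitable weak sense. This gains the factor $|\mathscr G|^{\gamma/2}$.

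There are two difficulties. First, only the averaged diffusion matrix is elliptic, so the sampled state need not have a density. We therefore test its law against localized functions with vanishing moments, and compare it with a Gaussian mixture whose random covariance may be singular. A trace inequality controls this mixture on arbitrary grids. Second, in the Lipschitz case a summation over scales loses a logarithm. We remove it by pairing an energy estimate for the mollified law with a Sobolev estimate for the backward equation.

\subsection*{Most related works}
Limit theorems for sampled policies are proved in \cite{BT,CL} and, for mean-field models, in \cite{JWYY}. Pham, Zhang and Zhu \cite{PZZ} obtain an error of order $h|\log h|$, for time step $h$, for optimal entropy-regularized policies. They assume an uncontrolled elliptic volatility and $C^{2,\alpha}$ state coefficients, and they also work with forward equations.

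For the Euler scheme, the orders \eqref{eq:old} go back to Mikulevi\v cius and Platen \cite{MP}. Mikulevi\v cius and Zhang \cite{MZ} replaced $1/(3-l)$ by $l/2$, and our case $\gamma=0$ is a direct analogue of their result. Konakov and Menozzi \cite{KM} studied the error on densities. The exponent $l/2$ is still the one reported for H\"older diffusion coefficients in the recent overview \cite[Section 1.2]{FIM}. Higher orders are known when only the drift is rough and the noise is additive or has a smoother coefficient \cite{BJ,Hol,FM}; see also \cite{JM}. For example, \cite{Hol} obtains almost $(1+\alpha)/2$ for an $\alpha$-H\"older drift and a $C^{1,1}$ volatility.

The idea that the smoothing effect of the noise reduces a quadrature error comes from this literature on rough drifts. We also borrow the freezing of coefficients at the terminal point from the parametrix method for Markov chains \cite{KMa}. Testing a law against functions with cancellations, after freezing, is in the spirit of \cite{Rom}. We are not aware of an earlier result that goes beyond the exponent $l/2$ for general H\"older or Lipschitz diffusion coefficients.

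\subsection*{Organization of the paper}
Section \ref{sec:prelim} fixes notation and recalls two parabolic estimates. Section \ref{sec:setup} defines the dynamics and states the assumptions. The main results are in Section \ref{sec:main} and their applications in Section \ref{sec:appl}. The proofs occupy Section \ref{sec:proofs}, with three lemmas deferred to Appendix \ref{app}.

\section{Preliminary}\label{sec:prelim}

\subsection{H\"older norms}
We write $|\cdot|$ for Euclidean norms, $D$ for spatial derivatives, $B(y,r)$ for closed balls, and $\ip{\mu}{g}=\int g\,\dd\mu$. For $\theta\in(0,1]$ and $l=m+\theta$ with an integer $m\geq 0$, let
\[
[g]_\theta=\sup_{x\ne x'}\frac{|g(x)-g(x')|}{|x-x'|^\theta},\qquad \|g\|_l=\sum_{i\le m}\|D^ig\|_\infty+[D^mg]_\theta .
\]
Thus $\|\cdot\|_1$ is the bounded Lipschitz norm, and $\|gg'\|_l\le C\|g\|_l\|g'\|_l$. For functions on $[0,T]\times\R^d$, let
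\[
\|g\|_{l,\beta}=\sup_t\|g(t,\cdot)\|_l+\sup_{x,\,s\ne t}\frac{|g(t,x)-g(s,x)|}{|t-s|^\beta}.
\]
For $l\in(0,2)\setminus\{1\}$, interpolation shows that $\|\cdot\|_{l,l/2}$ is equivalent to the usual parabolic H\"older norm.

\subsection{Parabolic estimates}
Let $l\in(0,2)\setminus\{1\}$ and $\cL=\tilde b\cdot D+\frac12\tr(\tilde cD^2)$, where $\tilde c$ is uniformly elliptic and $\|\tilde b\|_{l,l/2}+\|\tilde c\|_{l,l/2}<\infty$. We use the following facts \cite[Chapter IV, Theorems 5.1 and 9.1]{LSU} for $t\in(0,T]$. The constants depend only on $d$, $T$, $l$, $q$, these norms and the ellipticity constant.
\begin{enumerate}[(P1)]
\item If $\|g\|_{l,l/2}<\infty$, then the equation $(\partial_s+\cL)w=g$ on $[0,t]\times\R^d$ with $w(t,\cdot)=0$ has a solution $w\in C^{1,2}$ such that $\sup_s\|w(s,\cdot)\|_{2+l}\le C\|g\|_{l,l/2}$.
\item Let $q\in[2,\infty)$. If $w\in C^{1,2}([0,t]\times\R^d)$ vanishes for $s=t$ and for $x$ outside a ball of radius $d$, then $\|D^2w\|_{L^q}\le C\|(\partial_s+\cL)w\|_{L^q}$.
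\end{enumerate}

\section{Probabilistic Setup and Assumptions}\label{sec:setup}

\subsection{Aggregated and sampled dynamics}
The setting is that of \cite{JOZ}. Let $A$ be a Polish space, let $b$ and $\sigma$ be measurable functions on $[0,T]\times\R^d\times A$ with values in $\R^d$ and $\R^{d\times d}$, and put $c=\sigma\sigma^\top$. A policy is a probability kernel $\bpi(\dd a|t,x)$. Its aggregated coefficients are
\[
\tilde b(t,x)=\int_Ab(t,x,a)\,\bpi(\dd a|t,x),\qquad \tilde c(t,x)=\int_Ac(t,x,a)\,\bpi(\dd a|t,x).
\]
The aggregated dynamics $\aX$ is the diffusion with generator $\cL$ started at $x_0\in\R^d$. Given a grid $\mathscr G=\{0=t_0<\dots<t_n=T\}$ with mesh size $|\mathscr G|=\max_k(t_{k+1}-t_k)$, the sampled dynamics solves
\begin{equation}\label{eq:sampled}
\dd \X_s=b(s,\X_s,a_{t_k})\,\dd s+\sigma(s,\X_s,a_{t_k})\,\dd W_s,\quad s\in[t_k,t_{k+1}];\qquad \X_0=x_0 .
\end{equation}
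Here $a_{t_k}$ is drawn from $\bpi(\cdot|t_k,\X_{t_k})$ using fresh randomness, independent of the Brownian motion $W$.

\subsection{Regularity conditions}
Fix
\[
K\ge2,\qquad l\in(0,2),\qquad \gamma\in[0,l\wedge1],\qquad \kappa=\min\{(l+\gamma)/2,\,1\}.
\]

\begin{Assumption}\label{H1}
For all $(t,x,a)$ we have $\|b(t,\cdot,a)\|_1\le K$, $\|\sigma(t,\cdot,a)\|_1\le K$ and $\tilde c(t,x)\ge K^{-1}I$.
\end{Assumption}

\begin{Assumption}\label{H2}
$\|\varphi\|_{l,\kappa}\le K$ for all $a\in A$ and $\varphi\in\{b(\cdot,\cdot,a),\,c(\cdot,\cdot,a),\,\tilde b,\,\tilde c\}$.
\end{Assumption}

\begin{Assumption}\label{H3}
There is a measurable function $\sd:A\times A\to[0,\infty)$ with the following properties.
\begin{enumerate}[(1)]
\item For all $t,x,a,a'$ and $\varphi\in\{b,c\}$, we have $\|\varphi(t,\cdot,a)-\varphi(t,\cdot,a')\|_l\le K\sd(a,a')$ and
\[
\pm\big(c(t,x,a)-c(t,x,a')\big)\le K\sd(a,a')\big(c(t,x,a)+c(t,x,a')\big).
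\]
\item For all $t,x,y$, some coupling $\Pi$ of $\bpi(\cdot|t,x)$ and $\bpi(\cdot|t,y)$ satisfies $\int\sd\,\dd\Pi\le K|x-y|^\gamma$.
\end{enumerate}
\end{Assumption}

Under (H.\ref{H1}) and (H.\ref{H2}), equation \eqref{eq:sampled} has a unique strong solution, and $\aX$ exists and is unique in law. Condition (H.\ref{H3}) covers the following two cases at once.

\begin{Example}[Regularity in total variation]\label{ex:tv}
Take $\sd(a,a')=2\cdot\mathbf 1_{\{a\ne a'\}}$. Then (H.\ref{H3})(1) follows from (H.\ref{H2}), and (H.\ref{H3})(2) says that $x\mapsto\bpi(\cdot|t,x)$ is $\gamma$-H\"older in total variation. For $\gamma=0$ this always holds. Hence, for $l<2$, the hypotheses of \cite[Theorem 4.2]{JOZ} imply (H.\ref{H1})--(H.\ref{H3}) with $\gamma=0$.
\end{Example}

\begin{Example}[Regularity in Wasserstein distance]\label{ex:w}
Let $\sd$ be the metric of $A$. Suppose that $c$ itself is uniformly elliptic and that $a\mapsto(b,c)(t,\cdot,a)$ is Lipschitz for $\|\cdot\|_l$, uniformly in $t$. Then (H.\ref{H3})(1) holds for large $K$, and (H.\ref{H3})(2) is H\"older continuity in the $1$-Wasserstein distance. This case includes deterministic policies.
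\end{Example}

\section{Sharp Error Estimates for the Sampled Dynamics}\label{sec:main}

\subsection{Weak convergence with H\"older coefficients}
Define
\[
\varrho(h)=\begin{cases}h^{(l+\gamma)/2},&l+\gamma<2,\\ h\log(2+1/h),&l+\gamma=2,\\ h,&l+\gamma>2.\end{cases}
\]

\begin{Theorem}\label{thm:holder}
Suppose (H.\ref{H1})--(H.\ref{H3}) hold with $l\ne1$. There is a constant $C$, depending only on $d,T,K,l,\gamma$, such that for all grids $\mathscr G$ and all $f:\R^d\to\R$ with $\|Df\|_{1+l}<\infty$,
\[
\sup_{t\in[0,T]}\big|\E f(\X_t)-\E f(\aX_t)\big|\le C\|Df\|_{1+l}\,\varrho(|\mathscr G|).
\]
\end{Theorem}
\begin{proof}See Section \ref{sec:pf1}.\end{proof}

The test functions include all those of \cite[Theorem 4.2]{JOZ}. By Example \ref{ex:tv}, the case $\gamma=0$ recovers that theorem for $l<1$ and strictly improves it for $1<l<2$. Any positive $\gamma$ improves it further.

\subsection{First-order convergence with Lipschitz coefficients}

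\begin{Theorem}\label{thm:lip}
Suppose (H.\ref{H1})--(H.\ref{H3}) hold with $l=\gamma=1$. There is a constant $C$, depending only on $d,T,K$, such that for all grids $\mathscr G$ and all $f$ with $\|Df\|_2<\infty$,
\[
\sup_{t\in[0,T]}\big|\E f(\X_t)-\E f(\aX_t)\big|\le C\|Df\|_{2}\,|\mathscr G|.
\]
\end{Theorem}
\begin{proof}See Section \ref{sec:pf2}.\end{proof}

\begin{Example}[Softmax and Gaussian policies]
Let $b$ and $\sigma$ be bounded and Lipschitz in $(t,x)$, uniformly in $a$, and let $\tilde c$ be uniformly elliptic. Suppose that $\bpi(\dd a|t,x)\propto e^{Q(t,x,a)}\nu(\dd a)$ with $Q$ Lipschitz in $(t,x)$ uniformly in $a$, or that $\bpi$ is Gaussian with a Lipschitz mean and a fixed invertible covariance. Then $\bpi$ is Lipschitz in $(t,x)$ in total variation, so $\tilde b$ and $\tilde c$ are Lipschitz. Theorem \ref{thm:lip} gives order one, whereas \eqref{eq:old} gives only orders below $1/2$.
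\end{Example}

\subsection{Optimality}
For $\beta\in(0,2)\setminus\{1\}$, let $w_\beta(x)=(1-2^{-\beta})\sum_{j\ge0}2^{-j\beta}\cos(2^jx)$ be the Weierstrass function, and let $w_1=\cos$. Then $|w_\beta|\le1$ and $\|w_\beta\|_\beta<\infty$. Take $d=2$, $T=1$, $x_0=0$, $A=\{0,1,2\}\times\{-1,1\}$ and, for $a=(a^1,a^2)$,
\begin{equation}\label{eq:example}
b(a)=(0,a^2)^\top,\qquad \sigma(a)=\operatorname{diag}(\sqrt{a^1},1).
\end{equation}
Put $p=(1+w_\gamma)/2$. In state $x=(x^1,x^2)$, the policy draws the two components independently. It gives $a^1$ the values $0,1,2$ with probabilities $p(x^1)/2$, $1-p(x^1)$, $p(x^1)/2$, and it gives $a^2$ the mean $w_l(x^1)$. Then $\tilde c=I$ and $\tilde b(x)=(0,w_l(x^1))^\top$, and (H.\ref{H1})--(H.\ref{H3}) hold by Example \ref{ex:tv}.

\begin{Theorem}\label{thm:lower}
Let $\gamma>0$, and let $f(x)$ be the second coordinate of $x$. For the model \eqref{eq:example} there is $c_0>0$ such that, on the uniform grid with any number $n\ge2$ of steps,
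\[
\E f(\X_1)-\E f(\aX_1)\ \ge\ \begin{cases}c_0\,\varrho(1/n),& l\ne1,\\ c_0/n,& l=\gamma=1.\end{cases}
\]
\end{Theorem}
\begin{proof}See Section \ref{sec:pf3}.\end{proof}

\begin{Remark}
The aggregated dynamics of this model does not depend on $\gamma$, so it does not determine the order. Letting $\gamma\downarrow0$ shows that $l/2$ is the best exponent under the hypotheses of \cite[Theorem 4.2]{JOZ} with $l<2$. Some condition on the policy is therefore necessary to go beyond it.

The time exponent $\kappa$ in (H.\ref{H2}) cannot be lowered either. In \eqref{eq:example}, let $a^1=1$ and give $a^2$ the mean $w_\beta(2\pi t)$, where $\beta<1$. For $n=2^m$ the error equals $\frac1n\sum_{k<n}w_\beta(2\pi k/n)=n^{-\beta}$.
\end{Remark}

\section{Applications}\label{sec:appl}
In this section we assume that $l\ne1$ or $l=\gamma=1$. We put $\varrho_*=\varrho$ in the first case and $\varrho_*(h)=h$ in the second. The proofs are in Section \ref{sec:pf4}.

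\subsection{Accuracy of policy evaluation}
Let $\ell(t,x,a)$ be a running reward with policy average $\tilde\ell$, and let $f$ be a terminal reward. The values of the policy under the two dynamics are
\[
J^{\mathscr G}=\E\Big[\sum_{k<n}\int_{t_k}^{t_{k+1}}\ell(s,\X_s,a_{t_k})\,\dd s+f(\X_T)\Big],\qquad
\tilde J=\E\Big[\int_0^T\tilde\ell(s,\aX_s)\,\dd s+f(\aX_T)\Big].
\]

\begin{Corollary}\label{cor:value}
Suppose (H.\ref{H1})--(H.\ref{H3}) hold, and $\ell,\tilde\ell$ satisfy the conditions imposed there on $b,\tilde b$. Then $|J^{\mathscr G}-\tilde J|\le C(1+\|Df\|_{1+l})\varrho_*(|\mathscr G|)$ for all grids.
\end{Corollary}

By comparison, the H\"older case of \cite[Proposition 5.1]{JOZ} gives the order \eqref{eq:old} and requires spatial regularity $l+2$ of $\tilde\ell$.

\subsection{Accuracy of the Euler--Maruyama scheme}

\begin{Corollary}\label{cor:euler}
Let $\alpha\in(0,1]$. Let $b_0$ and $\sigma_0$ be bounded and $\alpha$-H\"older in $(t,x)$, with $\sigma_0\sigma_0^\top$ uniformly elliptic. Let $U$ be the weak solution of $\dd U_t=b_0(t,U_t)\dd t+\sigma_0(t,U_t)\dd W_t$ with $U_0=x_0$, and let $U^{\mathscr G}$ be its Euler--Maruyama approximation on $\mathscr G$. Then
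\[
\sup_{t\in[0,T]}|\E f(U^{\mathscr G}_t)-\E f(U_t)|\le C\|Df\|_{1+\alpha}\,|\mathscr G|^{\alpha}.
\]
\end{Corollary}

For time-homogeneous equations and $\alpha<1$, this doubles the order $\alpha/2$ of \cite{MP,MZ} with no additional assumption. Theorem \ref{thm:lower} uses randomized actions, so we do not claim that $\alpha$ is optimal among Euler schemes.

\section{Proofs of Main Results}\label{sec:proofs}

We write $X=\X$, $h=|\mathscr G|$, $\eps=\sqrt h$, $h_k=t_{k+1}-t_k$ and $\pi_k^x=\bpi(\cdot|t_k,x)$, and we denote the law of $X_t$ by $\mu_t$. Constants $C$ depend only on $d,T,K,l,\gamma$. The weak error is always at most $C\|Df\|_\infty$, so for the upper bounds we may assume that $h\le h_0$, for a small constant $h_0\le1$ with the same dependence.

Fix a smooth, even probability density $\chi$ supported in $B(0,1)$. Put $\chi_r=r^{-d}\chi(\cdot/r)$, $S_rg=\chi_r*g$ and $\rho_t=\chi_\eps*\mu_t$. As majorants we use the Poisson kernels
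\[
P_R(x)=c_dR\,(R^2+|x|^2)^{-(d+1)/2},\qquad \Gamma_{t,r}(y)=P_{\sqrt{t+r^2}}(y-x_0).
\]
They have integral one and satisfy $P_R*P_{R'}=P_{R+R'}$. We use without further mention that $P_R\le CP_{R'}$ when $R/R'\in[1/4,4]$, and that
\[
P_R(x+z)\le Ce^{|z|/R}P_R(x),\qquad (1+|x|/R)\,e^{-|x|/R}\le CR^dP_R(x).
\]
In particular, $\Gamma_{t_k,r}$ and $\Gamma_{s,r}$ are comparable for $s\in[t_k,t_{k+1}]$ and $r\ge\eps$.

Let $\mathsf N$ be a seminorm on functions on $\R^d$. We say that a bound $\mathsf N(\phi(\cdot,a))\le M$ holds \emph{regularly} if it holds for every $a$ and, in addition, $\mathsf N(\phi(\cdot,a)-\phi(\cdot,a'))\le M\sd(a,a')$ for all $a,a'$.

\subsection{Regularity of the law of the sampled dynamics}\label{sec:law}
Throughout this subsection $\gamma>0$. We begin with three lemmas, which are proved in Appendix \ref{app}.

The first compares one step with a frozen step. Fix $k$ and $s\in[t_k,t_{k+1}]$. Let $Y^{x,a}$ be the increment over $[t_k,s]$ of the solution of \eqref{eq:sampled} started from $x$ at time $t_k$ with the action $a$. Let $Z^{y,a}=\int_{t_k}^s\sigma(v,y,a)\,\dd W_v$, which is a centered Gaussian vector. Define
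\[
\mathcal E^{x,y}(\phi)=\int_A\E\phi(Y^{x,a},a)\,\pi_k^x(\dd a)-\int_A\E\phi(Z^{y,a},a)\,\pi_k^y(\dd a).
\]

\begin{Lemma}\label{lem:freeze}
Let $\phi:\R^d\times A\to\R$ be measurable, with $\phi(0,\cdot)=0$.
\begin{enumerate}[(1)]
\item If $|\phi(z,a)-\phi(z',a)|\le M|z-z'|^\gamma e^{4(|z|+|z'|)/\eps}$ regularly, then $|\mathcal E^{x,y}(\phi)|\le CMh_k^{\gamma/2}(|x-y|+\eps)^\gamma$.
\item If $|D\phi(0,a)|\le M'$ and $|D^2\phi(z,a)|\le Me^{4|z|/\eps}$ regularly, then $|\mathcal E^{x,y}(\phi)|\le Ch_k\big(M'+M(|x-y|+\eps)^\gamma\big)$.
\end{enumerate}
\end{Lemma}

The second describes the Gaussian smoothing of our test functions.

\begin{Definition}
Let $r\in[\eps,1]$ and $j\in\{0,2\}$. An \emph{$(r,j)$-atom at $y$} is a function $g$ supported in $B(y,2r)$ such that $[g]_\gamma\le r^{-d-\gamma}$ and $g$ is orthogonal to all polynomials of degree less than $j$.
\end{Definition}

\begin{Lemma}\label{lem:gauss}
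Let $g$ be an $(r,j)$-atom at $y$, let $R\ge r$, and let $0\le\Sigma\le K^2R^2I$ have smallest eigenvalue $\lambda$. Put $g_\Sigma(x)=\E g(x+\Sigma^{1/2}\zeta)$ with $\zeta$ standard normal, $e(x)=e^{-|x-y|/R}$ and $\Lambda=r^j(\lambda+r^2)^{-(d+j+\gamma)/2}$. Then
\begin{align}
|g_\Sigma(x)|&\le Cr^j(\lambda+r^2)^{-(d+j)/2}e(x),\label{eq:g0}\\
|g_\Sigma(x)-g_\Sigma(x')|&\le C\Lambda|x-x'|^\gamma\,(e(x)+e(x')),\label{eq:g1}\\
|D^mg_\Sigma(x)|&\le C\Lambda\lambda^{(\gamma-m)/2}e(x)\qquad\text{for } m=1,2,\text{ if }\lambda>0.\label{eq:g2}
\end{align}
\end{Lemma}

The third compensates for the possible degeneracy of $c$. Fix $y\in\R^d$, $r\in[\eps,1]$ and an index $N\le n$. Let $A_i\sim\pi_i^y$ be independent. For $-1\le k<N$, define
\begin{equation}\label{eq:Sigma}
\Sigma_k=\sum_{k<i<N}\int_{t_i}^{t_{i+1}}c(v,y,A_i)\,\dd v,\qquad R_k=(t_N-t_{k+1}+r^2)^{1/2},
\end{equation}
and let $\lambda_k$ be the smallest eigenvalue of $\Sigma_k$. For $m\ge0$, let $I_m=\{0\le k<N:2^mr\le R_k<2^{m+1}r\}$.

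\begin{Lemma}\label{lem:cov}
For every $q>0$ we have $\E(\lambda_k+r^2)^{-q}\le C_qR_k^{-2q}$, and
\[
\sum_{k\in I_m}h_k\,\E\big[(\lambda_k+r^2)^{-q}(\lambda_k+h_k)^{\gamma/2-1}\big]\le C_q(2^mr)^{\gamma-2q}.
\]
\end{Lemma}

These lemmas yield the regularity of $\mu_t$ that we need.

\begin{Proposition}\label{prop:atom}
Let $t\in[0,T]$ and $y\in\R^d$.
\begin{enumerate}[(1)]
\item For all $R\ge\eps$, we have $\mu_t*P_R\le C\,\Gamma_{t,R}$. In particular, $\rho_t\le C\,\Gamma_{t,\eps}$.
\item For every $(r,2)$-atom $g$ at $y$, we have $|\ip{\mu_t}{g}|\le Cr^\gamma(t+h)^{-\gamma/2}\,\Gamma_{t,r}(y)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We may assume that $t=t_N$ is a grid point. Indeed, adding $t$ to the grid does not change $\mu_t$, and we only use that $h$ bounds the step sizes.

Let $g$ be an $(r,j)$-atom at $y$, and put $g_k=\E g_{\Sigma_k}$ with $\Sigma_k$ from \eqref{eq:Sigma}. Then $g_{N-1}=g$ and, with $s=t_{k+1}$, we have $g_{k-1}(x)=\int\E g_k(x+Z^{y,a})\pi_k^y(\dd a)$. Telescoping the sequence $\ip{\mu_{t_k}}{g_{k-1}}$ gives
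\[
\ip{\mu_t}{g}=g_{-1}(x_0)+\sum_{k=0}^{N-1}\int\mathcal E^{x,y}\big(g_k(x+\cdot)-g_k(x)\big)\,\mu_{t_k}(\dd x).
\]
Fix a realization of $\Sigma_k$. If $\lambda_k\le h_k$, apply Lemma \ref{lem:freeze}(1) with \eqref{eq:g1}. Otherwise apply Lemma \ref{lem:freeze}(2) with \eqref{eq:g2}, noting that $\sqrt{\lambda_k}\le KR_k\le CR_k^\gamma$. In both cases,
\[
\big|\mathcal E^{x,y}\big(g_{\Sigma_k}(x+\cdot)-g_{\Sigma_k}(x)\big)\big|\le
\frac{Cr^jh_k(\lambda_k+h_k)^{\gamma/2-1}}{(\lambda_k+r^2)^{(d+j+\gamma)/2}}\,(|x-y|+R_k)^\gamma e^{-|x-y|/R_k}.
\]
The product of the last two factors is at most $CR_k^{d+\gamma}P_{R_k}(x-y)$. We take expectations and use Lemma \ref{lem:cov}, together with \eqref{eq:g0} for the term $g_{-1}(x_0)$. This gives
\begin{equation}\label{eq:parametrix}
|\ip{\mu_t}{g}|\le C\Big(\frac r{\sqrt{t+r^2}}\Big)^{j}\Gamma_{t,r}(y)+\sum_{k<N}\omega_k\,(\mu_{t_k}*P_{R_k})(y),
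\qquad \sum_{k\in I_m}\omega_k\le Cr^j(2^mr)^{\gamma-j},
\end{equation}
with weights $\omega_k\ge0$ that may depend on $y$ and $N$. Since $t_k+R_k^2=t+r^2-h_k$ lies between $(t+r^2)/2$ and $t+r^2$, we also have $\Gamma_{t_k,R_k}\le C\Gamma_{t,r}$.

To prove (1), let $M_k=\sup_y\rho_{t_k}(y)/\Gamma_{t_k,\eps}(y)$, so that $M_0\le C$. For $R\ge\eps$ we have $P_R\le C\chi_\eps*P_R$, and hence
\begin{equation}\label{eq:Mk}
\mu_{t_k}*P_R\le C\rho_{t_k}*P_R\le CM_k\,\Gamma_{t_k,R}.
\end{equation}
Apply \eqref{eq:parametrix} with $j=0$ and $r=\eps$ to a constant multiple of $\chi_\eps(\cdot-y)$. The weights have total sum at most $C$, and for any $\eta>0$ those with $R_k\le\eta$ have sum at most $C\eta^\gamma$. If $h\le\eta^2/2$, then $R_k>\eta$ implies $t_k\le t_N-\eta^2/2$. For a sufficiently small constant $\eta$ we obtain
\[
M_N\le C+\tfrac12\max_{k<N}M_k+C\max\{M_k:t_k\le t_N-\eta^2/2\},
\]
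where $\max\emptyset=0$. Thus all $M_k$ are finite, and $M^*(t)=\max_{t_k\le t}M_k$ satisfies $M^*(t)\le C+CM^*(t-\eta^2/2)$. Iterating at most $1+2T/\eta^2$ times gives $M^*(T)\le C$. Now (1) follows from \eqref{eq:Mk}.

To prove (2), insert (1) in \eqref{eq:parametrix} with $j=2$. The weights then sum to at most $Cr^\gamma$, and $r^2/(t+r^2)\le r^\gamma(t+h)^{-\gamma/2}$.
\end{proof}

For $G:\R^d\times A\to\R$ and $s\in[t_k,t_{k+1})$, define the expected increment
\[
\Delta_s(G)=\E\big[G(X_s,a_{t_k})-G(X_{t_k},a_{t_k})\big].
\]

\begin{Lemma}\label{lem:local}
Let $r\in[\eps,1]$, and let every $G(\cdot,a)$ be supported in $B(y,2r)$. Suppose that either
\begin{enumerate}[(a)]
\item $[D^2G(\cdot,a)]_\gamma\le r^{-d-2-\gamma}$ regularly; or
\item $r=\eps$, every $G(\cdot,a)$ is an $(\eps,2)$-atom at $y$, and $[G(\cdot,a)]_\gamma\le\eps^{-d-\gamma}$ regularly.
\end{enumerate}
Then $|\Delta_s(G)|\le Ch\,r^{\gamma-2}(s+h)^{-\gamma/2}\,\Gamma_{s,r}(y)$.
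\end{Lemma}

\begin{proof}
With $\phi_x(z,a)=G(x+z,a)-G(x,a)$, we have
\[
\Delta_s(G)=\int\mathcal E^{x,y}(\phi_x)\,\mu_{t_k}(\dd x)+\int_A\E\ip{\mu_{t_k}}{G(\cdot+Z^{y,a},a)-G(\cdot,a)}\,\pi_k^y(\dd a).
\]
Lemma \ref{lem:freeze} gives $|\mathcal E^{x,y}(\phi_x)|\le Chr^{\gamma-2}P_r(x-y)$, by part (2) in case (a) and by part (1) in case (b). Proposition \ref{prop:atom}(1) then bounds the first term.

For the second term, write $Z=Z^{y,a}$. In case (b), $G(\cdot+Z,a)$ and $G(\cdot,a)$ are $(\eps,2)$-atoms at $y-Z$ and $y$. In case (a), since $\E Z=0$, their difference can be replaced by $\int_0^1(1-v)Z^\top D^2G(\cdot+vZ,a)Z\,\dd v$, and the entries of $r^2D^2G(\cdot+vZ,a)$ are $(r,2)$-atoms at $y-vZ$. In both cases we conclude by Proposition \ref{prop:atom}(2), because $\Gamma_{t_k,r}(y-vZ)\le Ce^{|Z|/\eps}\Gamma_{s,r}(y)$ and $\E[(h+|Z|^2)e^{|Z|/\eps}]\le Ch$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:holder}}\label{sec:pf1}
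The next estimate replaces \cite[Lemma 6.2]{JOZ}.

\begin{Proposition}\label{prop:key}
If $\|G(\cdot,a)\|_l\le1$ regularly, then $|\Delta_s(G)|\le C\varrho(h)(s+h)^{-\gamma/2}$.
\end{Proposition}

\begin{proof}
Suppose first that $\gamma=0$. We have $|G(x+z,a)-G(x,a)-\mathbf 1_{\{l>1\}}DG(x,a)\cdot z|\le|z|^l$, together with $|\E Y^{x,a}|\le Ch$ and $\E|Y^{x,a}|^l\le Ch^{l/2}$. This proves the claim.

Now let $\gamma>0$. Put $r_i=2^i\eps$ and $T_i=S_{r_i}$, and choose $m$ with $r_m\in(1/2,1]$. Telescoping the operators $(I-T_i)^2$ gives
\begin{equation}\label{eq:LP}
G=(I-T_0)^2G+\sum_{i<m}(T_i-T_{i+1})(2I-T_i-T_{i+1})G+T_m(2I-T_m)G .
\end{equation}
The last term has first and second derivatives bounded by $C$, so it contributes at most $Ch$ by It\^o's formula.

Since $\chi$ is even and $l<2$, we have $\|(I-T_i)G\|_\infty\le Cr_i^l$. We also have $[(I-T_0)G]_{l\wedge1}\le C\eps^{l-l\wedge1}$, and hence $[(I-T_0)G]_\gamma\le C\eps^{l-\gamma}$ by interpolation. By linearity these bounds hold regularly.

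The first term of \eqref{eq:LP} is the integral over $y\in\R^d$ of
\[
(I-T_0)\big[\chi_\eps(\cdot-y)\,(I-T_0)G\big].
\]
This function is orthogonal to affine functions, because $T_0$ is symmetric and preserves them. It is therefore $C\eps^l$ times a function of type (b) in Lemma \ref{lem:local}. The $i$th summand of \eqref{eq:LP} is the integral over $y$ of
\[
(x,a)\mapsto(\chi_{r_i}-\chi_{2r_i})(x-y)\,\big((2I-T_i-T_{i+1})G\big)(y,a),
\]
which is $Cr_i^l$ times a function of type (a) with $r=r_i$. Since $\int\Gamma_{s,r}=1$, Lemma \ref{lem:local} yields
\[
|\Delta_s(G)|\le Ch+C(s+h)^{-\gamma/2}\,h\sum_{i\le m}r_i^{\,l+\gamma-2}\le C\varrho(h)(s+h)^{-\gamma/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Assume $\|Df\|_{1+l}\le1$ and fix $t\in(0,T]$. Since $\kappa\ge l/2$, we can apply (P1) with $g=-\cL f$. Denote the solution by $\bar u$ and set $u=f+\bar u$. Then $(\partial_s+\cL)u=0$ and $u(t,\cdot)=f$, so $\E f(\aX_t)=u(0,x_0)$. Write
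\[
\Psi=(Du,D^2u),\qquad \vartheta=(b,c/2),\qquad\tilde\vartheta=(\tilde b,\tilde c/2),
\]
so that $\partial_su=-\tilde\vartheta\cdot\Psi$ and $\sup_s\|\Psi(s,\cdot)\|_l\le C$. Let $G_s(x,a)=(\vartheta(s,x,a)-\tilde\vartheta(s,x))\cdot\Psi(s,x)$. With $k=k(s)$ determined by $s\in[t_k,t_{k+1})$, It\^o's formula gives
\[
\E f(X_t)-\E f(\aX_t)=\int_0^t\E G_s(X_s,a_{t_k})\,\dd s=\int_0^t\big(\Delta_s(G_s)+\E G_s(X_{t_k},a_{t_k})\big)\,\dd s .
\]
The time regularity in (H.\ref{H2}) implies
\begin{equation}\label{eq:time}
\Big|\int_A\vartheta(s,x,a)\,\pi_k^x(\dd a)-\tilde\vartheta(s,x)\Big|\le Ch^\kappa,
\end{equation}
so $|\E G_s(X_{t_k},a_{t_k})|\le Ch^\kappa$. By (H.\ref{H2}) and (H.\ref{H3})(1), $\|G_s(\cdot,a)\|_l\le C$ regularly. Proposition \ref{prop:key} and the integrability of $s^{-\gamma/2}$ complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}}\label{sec:pf2}
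Here $l=\gamma=\kappa=1$. Write $S=S_\eps$, $\Gamma_s=\Gamma_{s,\eps}$ and
\[
H_s=|D\rho_s|+(s+h)^{-1/2}\Gamma_s,\qquad \Theta_s(y)=\frac{(s+h)^{1/2}}{\Gamma_s(y)}=c_d^{-1}\big(s+h+|y-x_0|^2\big)^{(d+1)/2}.
\]
Note that $\rho_s\le C\Gamma_s\le CH_s$. The next two lemmas show that $H_s$ controls the local oscillation of $\mu_s$, and that it is square integrable with the weight $\Theta_s$.

\begin{Lemma}\label{lem:expand}
For every $(\eps,0)$-atom $g$ at $y$ and every $z\in\R^d$,
\[
\Big|\ip{\mu_s}{g(\cdot-z)}-\rho_s(y)\int g\Big|\le C\eps\,e^{3|z|/\eps}H_s(y).
\]
\end{Lemma}

\begin{proof}
The entries of $\eps^2D^2\chi_\eps(y-\cdot)$ are bounded multiples of $(\eps,2)$-atoms. Proposition \ref{prop:atom}(2) thus gives $|D^2\rho_s|\le C\eps^{-1}(s+h)^{-1/2}\Gamma_s$. Consequently,
\[
|D\rho_s(y+z)|\le Ce^{2|z|/\eps}H_s(y),\qquad |\rho_s(y+z)-\rho_s(y)|\le C\eps e^{3|z|/\eps}H_s(y).
\]
Let $m_0=\int g$ and $m_1=\int(x-y)g(x)\,\dd x$, so that $|m_0|\le C$ and $|m_1|\le C\eps$. The function $\bar g=g-m_0\chi_\eps(y-\cdot)-m_1\cdot(D\chi_\eps)(y-\cdot)$ is a bounded multiple of an $(\eps,2)$-atom at $y$, and
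\[
\ip{\mu_s}{g(\cdot-z)}=m_0\rho_s(y+z)+m_1\cdot D\rho_s(y+z)+\ip{\mu_s}{\bar g(\cdot-z)}.
\]
It remains to apply Proposition \ref{prop:atom}(2) to the last term.
\end{proof}

\begin{Lemma}\label{lem:energy}
We have $H_{t_k}\le CH_s$ for $s\in[t_k,t_{k+1})$, and $\int_0^T\!\int\Theta_sH_s^2\,\dd y\,\dd s\le C$.
\end{Lemma}

\begin{proof}
Let $s\in[t_k,t_{k+1})$. In this proof, $\approx$ denotes equality up to a term bounded by $C(s+h)^{-1/2}\Gamma_s(y)$. Lemma \ref{lem:local}(a), applied with $r=\eps$ to the entries of $\eps (D\chi_\eps)(y-\cdot)$, gives $D\rho_s(y)\approx D\rho_{t_k}(y)$. This proves the first claim.

By It\^o's formula, $\partial_s\rho_s=\operatorname{div}\mathcal J_s$, where
\[
\mathcal J_s(y)=\E\big[\tfrac12c(s,X_s,a_{t_k})D\chi_\eps(y-X_s)-b(s,X_s,a_{t_k})\chi_\eps(y-X_s)\big].
\]
We claim that
\begin{align*}
2\mathcal J_s(y)&\approx\E\big[c(t_k,y,a_{t_k})D\chi_\eps(y-X_s)\big]\approx\E\big[c(t_k,y,a_{t_k})D\chi_\eps(y-X_{t_k})\big]\\
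&\approx\tilde c(t_k,y)D\rho_{t_k}(y)\approx\tilde c(t_k,y)D\rho_s(y).
\end{align*}
The first step uses the Lipschitz continuity of $c$, the bound $\chi_\eps+\eps|D\chi_\eps|\le CP_\eps$ and Proposition \ref{prop:atom}(1). The second is Lemma \ref{lem:local}(a) for the entries of $\eps\,c(t_k,y,a)D\chi_\eps(y-x)$. The third follows like the first, since $|\int c(t_k,y,a)\pi_k^x(\dd a)-\tilde c(t_k,y)|\le C|x-y|$. The fourth was shown above.

For fixed $h$, the functions $\rho_s$, $\mathcal J_s$ and their spatial derivatives have Gaussian decay, so we may integrate by parts. We use $|\partial_s\Theta_s|\le C\Theta_s/(s+h)$, $|D\Theta_s|\le C\Theta_s/\sqrt{s+h}$, $\rho_s\le C\Gamma_s$, the ellipticity of $\tilde c$ and Young's inequality to get
\begin{align*}
\frac{\dd}{\dd s}\int\rho_s^2\Theta_s&=\int\rho_s^2\,\partial_s\Theta_s-2\int\mathcal J_s\cdot(\Theta_sD\rho_s+\rho_sD\Theta_s)
\le-\frac1{2K}\int\Theta_s|D\rho_s|^2+\frac C{s+h}\int\Theta_s\Gamma_s^2 .
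\end{align*}
Finally, $\int\Theta_s\Gamma_s^2=(s+h)^{1/2}$ and $\int\rho_0^2\Theta_0\le C$. Integrating in $s$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Assume $\|Df\|_2\le1$ and fix $t\in(0,T]$. Define $u=f+\bar u$, $\Psi$, $\vartheta$ and $\tilde\vartheta$ as in Section \ref{sec:pf1}, using (P1) with the exponent $1/2$. Then $|\Psi|\le C$.

\emph{Step 1: third derivatives of $u$.} Let $w$ be a spatial difference quotient of $\bar u$. Since $\tilde b$, $\tilde c$ and $\cL f$ are Lipschitz in $x$, the functions $w$, $Dw$ and $(\partial_s+\cL)w$ are bounded by $C$. Apply (P2) with $q=2d+6$ to the product of $w$ with a smooth cutoff, and let the increment tend to zero. This gives $\|D\Psi\|_{L^q([0,t]\times\mathcal Q)}\le C$ for every unit cube $\mathcal Q$. By Minkowski's inequality, the same bound holds for
\[
V_s(x)=1+\eps^{-d}\int|D\Psi(s,x')|\,e^{-|x-x'|/\eps}\,\dd x' .
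\]
This function satisfies
\begin{equation}\label{eq:V}
V_s(x+z)\le e^{|z|/\eps}V_s(x),\qquad |DS\Psi(s,\cdot)|\le S|D\Psi(s,\cdot)|\le CV_s .
\end{equation}
The exponent conjugate to $q/2$ is $q'=(d+3)/(d+2)$, and $(d+1)q'<d+2$. Hence the norms $\|1/\Theta\|_{L^{q'}([0,T]\times\mathcal Q)}$, summed over a tiling by unit cubes, are bounded uniformly in $h$. H\"older's inequality gives $\int_0^t\!\int V_s^2/\Theta_s\le C$. By Lemma \ref{lem:energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:HV}
\int_0^t\!\!\int H_sV_s\,\dd y\,\dd s\le C .
\end{equation}

\emph{Step 2: decomposition of the error.} Since $D^2u$ is bounded and $\chi$ is even, $|Su-u|\le Ch$. Put
\[
G_s=(\vartheta-\tilde\vartheta)\cdot S\Psi,\qquad F_s=\tilde\vartheta\cdot S\Psi-S(\tilde\vartheta\cdot\Psi),
\]
with all functions evaluated at time $s$. It\^o's formula for $Su$, together with \eqref{eq:time}, gives
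\[
|\E f(X_t)-\E f(\aX_t)|\le Ch+\int_0^t\big(|\Delta_s(G_s)|+|\ip{\mu_s}{F_s}|\big)\,\dd s .
\]
By \eqref{eq:HV}, it suffices to bound both terms of the integrand by $Ch\int H_sV_s\,\dd y$ for almost every $s$. Fix $s\in[t_k,t_{k+1})$, and omit it from $G$, $F$, $V$, $\Psi$ and $\tilde\vartheta$.

\emph{Step 3: the increment of $G$.} By \eqref{eq:V}, $|DG(\cdot,a)|\le CV$ regularly. We have $G(x+z,a)-G(x,a)=\int\phi_{x,y}(z,a)\,\dd y$, where
\[
\phi_{x,y}(z,a)=\tfrac12\big(\chi_\eps(x-y)+\chi_\eps(x+z-y)\big)\big(G(x+z,a)-G(x,a)\big).
\]
Therefore
\[
\Delta_s(G)=\iint\mathcal E^{x,y}(\phi_{x,y})\,\dd y\,\mu_{t_k}(\dd x)+\int B(y)\,\dd y,\qquad
B(y)=\iint\E\phi_{x,y}(Z^{y,a},a)\,\pi_k^y(\dd a)\,\mu_{t_k}(\dd x).
\]
The function $\phi_{x,y}(z,a)$ vanishes unless $|x-y|\le\eps+|z|$. Thus $|D_z\phi_{x,y}|\le C\eps^{-d}e^{-|x-y|/\eps}V(x)e^{3|z|/\eps}$ regularly. By Lemma \ref{lem:freeze}(1) and \eqref{eq:V}, the first term is bounded in absolute value by
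\[
Ch\ip{\mu_{t_k}}{V}\le Ch\int\rho_{t_k}V\le Ch\int H_sV .
\]
To estimate $B(y)$, let $g_{z,a}(x)=\chi_\eps(x-y)(G(x+z,a)-G(x,a))$. Then $2\phi_{x,y}(z,a)=g_{z,a}(x)-g_{-z,a}(x+z)$. Since $Z=Z^{y,a}$ is symmetric,
\[
B(y)=\tfrac12\int_A\E\ip{\mu_{t_k}}{g_{Z,a}-g_{Z,a}(\cdot-Z)}\,\pi_k^y(\dd a).
\]
The function $g_{z,a}$ is $C\eps e^{2|z|/\eps}V(y)$ times an $(\eps,0)$-atom at $y$. Apply Lemma \ref{lem:expand} with the shifts $0$ and $Z$. The leading terms cancel, and we obtain $|B(y)|\le ChV(y)H_{t_k}(y)\le ChV(y)H_s(y)$.

\emph{Step 4: the commutator $F$.} We have $F(x)=\int\Psi(y)\cdot g^y(x)\,\dd y$ with $g^y(x)=\chi_\eps(x-y)(\tilde\vartheta(x)-\tilde\vartheta(y))$. The entries of $g^y$ are $C\eps$ times $(\eps,0)$-atoms at $y$, and $\int g^y=(S\tilde\vartheta-\tilde\vartheta)(y)$. With $\Phi=\rho_s\Psi$, Lemma \ref{lem:expand} gives
\[
\Big|\ip{\mu_s}{F}-\int\Phi\cdot(S\tilde\vartheta-\tilde\vartheta)\,\dd y\Big|\le Ch\int H_s\le Ch\int H_sV .
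\]
Since $\chi$ is even,
\[
\int\Phi\cdot(S\tilde\vartheta-\tilde\vartheta)\,\dd y=-\frac12\iint\chi_\eps(z)\big(\Phi(y+z)-\Phi(y)\big)\cdot\big(\tilde\vartheta(y+z)-\tilde\vartheta(y)\big)\,\dd y\,\dd z .
\]
The absolute value of this expression is at most $Ch\|D\Phi\|_{L^1}\le Ch\int(|D\rho_s|+\Gamma_s|D\Psi|)$. Finally, $\Gamma_s\le CS\Gamma_s$ and \eqref{eq:V} give $\int\Gamma_s|D\Psi|\le C\int\Gamma_sV$. Hence $|\ip{\mu_s}{F}|\le Ch\int H_sV$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf3}
Let $h=1/n$, and let $\psi_k(\xi)=\E\exp(\mathrm i\xi X^1_{t_k})$, where $X^1$ is the first coordinate of $X$. Put $m=m(\xi)=e^{-h\xi^2/2}$. Given $X^1_{t_k}=x$, the next increment of $X^1$ has the characteristic function
\[
(1-p(x))\,m+\tfrac12p(x)(1+m^2)=m+\tfrac12(1-m)^2p(x).
\]
We have $p(x)=\sum_\eta\hat p(\eta)e^{\mathrm i\eta x}$ with summable coefficients $\hat p(\eta)=\hat p(-\eta)\ge0$. Therefore
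\[
\psi_{k+1}(\xi)=m\,\psi_k(\xi)+\tfrac12(1-m)^2\sum_\eta\hat p(\eta)\,\psi_k(\xi+\eta),\qquad\psi_0\equiv1 .
\]
By induction, all $\psi_k$ are nonnegative. Keeping only the term $\eta=-\xi$ and using $\psi_k(0)=1$, we get
\begin{equation}\label{eq:psi}
\psi_k(\xi)\ge m^k+\tfrac12\hat p(\xi)(1-m)(1-m^k).
\end{equation}
Write $w_\beta(x)=\sum_{j\geq0}\hat w_{\beta,j}\cos(2^jx)$, so that $\hat p(2^j)=\hat w_{\gamma,j}/4$. The first coordinate of $\aX$ is a Brownian motion, and so
\[
\E f(X_1)-\E f(\aX_1)=\sum_{j\ge0}\hat w_{l,j}\Big(h\sum_{k<n}\psi_k(2^j)-\int_0^1e^{-4^js/2}\,\dd s\Big).
\]
Insert \eqref{eq:psi} with $\xi=2^j$. The sum $h\sum_{k<n}m^k$ is a left Riemann sum of the decreasing integrand, so it is at least the integral. At least $n/3$ indices satisfy $n/2\le k<n$, and for these $1-m^k\ge1-e^{-1/4}$. Moreover, $1-m\ge4^{j-1}h$ when $4^j\le n$. Hence, for an absolute constant $c_1>0$,
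\[
\E f(X_1)-\E f(\aX_1)\ge c_1h\sum_{j:\,4^j\le n}4^j\,\hat w_{l,j}\,\hat w_{\gamma,j}.
\]
If $\gamma=1$, the term $j=0$ gives the claim. If $\gamma<1$ and $l\ne1$, the summands are a constant multiple of $2^{j(2-l-\gamma)}$, and the right side is at least $c_0\varrho(h)$. \qed

\subsection{Proofs of Corollaries \ref{cor:value} and \ref{cor:euler}}\label{sec:pf4}
For Corollary \ref{cor:value}, add a coordinate $x^{d+1}$ that starts at zero, has drift $\ell$ and is driven by an independent Brownian motion with unit volatility. The enlarged model satisfies (H.\ref{H1})--(H.\ref{H3}) with a larger $K$. Apply Theorem \ref{thm:holder} or \ref{thm:lip} to the test function $f(x)+x^{d+1}$.

For Corollary \ref{cor:euler}, let $A\subset\R^d\times\R^{d\times d}$ be the closure of the range of $(b_0,\sigma_0)$. For $a=(a^1,a^2)$ put $b=a^1$ and $\sigma=a^2$, and let $\bpi(\cdot|t,x)$ be the Dirac mass at $(b_0,\sigma_0)(t,x)$. Then $\X=U^{\mathscr G}$, and $\aX$ has the law of $U$. By Example \ref{ex:w}, (H.\ref{H1})--(H.\ref{H3}) hold with $l=\gamma=\kappa=\alpha$. Apply Theorem \ref{thm:holder} if $\alpha<1$ and Theorem \ref{thm:lip} if $\alpha=1$. \qed

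\appendix
\section{Proofs of Lemmas \ref{lem:freeze}, \ref{lem:gauss} and \ref{lem:cov}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:freeze}]
Write $Y=Y^{x,a}$, $Z=Z^{y,a}$ and $Z'=Z^{y,a'}$. The coefficients are bounded, so $Y/\sqrt{h_k}$ and $Z/\sqrt{h_k}$ have uniform Gaussian tails, and $|\E Y|\le Ch_k$. The Burkholder--Davis--Gundy inequality and (H.\ref{H1}) give
\begin{equation}\label{eq:YZ}
\|Y-Z\|_{L^4}\le C\sqrt{h_k}\,\min\{|x-y|+\eps,\,1\}.
\end{equation}
We next show that every measurable function $\varphi$ satisfies
\begin{equation}\label{eq:hell}
|\E\varphi(Z)-\E\varphi(Z')|\le C\sd(a,a')\big(\|\varphi(Z)\|_{L^2}+\|\varphi(Z')\|_{L^2}\big).
\end{equation}
This is trivial unless $\eta=K\sd(a,a')<1/2$. In that case, (H.\ref{H3})(1) shows that the two covariance matrices satisfy $\pm(\Sigma-\Sigma')\le\eta(\Sigma+\Sigma')$, so they have the same range. On this range they can be diagonalized simultaneously, with variance ratios $\theta_i$ such that $|1-\theta_i|\le\eta(1+\theta_i)$. The densities $\nu,\nu'$ on the range thus satisfy
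\[
\int\sqrt{\nu\nu'}=\prod_i\Big(1-\Big(\frac{1-\theta_i}{1+\theta_i}\Big)^2\Big)^{1/4}\ge1-d\eta^2 .
\]
Hence $\|\sqrt\nu-\sqrt{\nu'}\|_{L^2}^2\le2d\eta^2$, and \eqref{eq:hell} follows from the Cauchy--Schwarz inequality.

Let $\Pi$ be the coupling of $\pi_k^x$ and $\pi_k^y$ from (H.\ref{H3})(2). Then $\mathcal E^{x,y}(\phi)$ is the integral against $\Pi(\dd a,\dd a')$ of
\[
\E[\phi(Y,a)-\phi(Z,a)]+\E[\phi(Z,a)-\phi(Z',a)]+\E[\phi(Z',a)-\phi(Z',a')].
\]
In case (1), the first term is at most $CMh_k^{\gamma/2}(|x-y|+\eps)^\gamma$ in absolute value, by \eqref{eq:YZ}. The other two are at most $CMh_k^{\gamma/2}\sd(a,a')$, by \eqref{eq:hell} and by the regularity of the assumed bound, respectively. Integrating proves (1).

In case (2), the linear part $D\phi(0,a)\cdot z$ contributes at most $CM'h_k$. After subtracting it, we have
\[
|\phi(z,a)-\phi(z',a)|\le M|z-z'|(|z|+|z'|)e^{4(|z|+|z'|)/\eps}
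\]
regularly. The first term is now at most $CMh_k\min\{|x-y|+\eps,1\}$, and the other two are at most $CMh_k\sd(a,a')$. Since $\min\{v,1\}\le v^\gamma$ for $v\geq0$, this proves (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Every atom satisfies $|g|\le Cr^{-d}$. Suppose first that $\lambda\ge r^2$. The density $\varphi_\Sigma$ of $\Sigma^{1/2}\zeta$ satisfies, for $i\le4$,
\[
|D^i\varphi_\Sigma(z)|\le C\lambda^{-(d+i)/2}e^{-z^\top\Sigma^{-1}z/4}\le C\lambda^{-(d+i)/2}e^{-|z|/R}.
\]
In the formula $D^mg_\Sigma(x)=\int g(x')D^m\varphi_\Sigma(x-x')\,\dd x'$, subtract from the kernel its Taylor polynomial of degree less than $j$ at $x'=y$. This gives $|D^mg_\Sigma(x)|\le Cr^j\lambda^{-(d+j+m)/2}e(x)$ for $m=0,1,2$, which proves \eqref{eq:g0} and \eqref{eq:g2}. Estimate \eqref{eq:g1} follows from the case $m=1$ if $|x-x'|\le\sqrt\lambda$, and from the case $m=0$ otherwise.

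Now suppose that $\lambda<r^2$. By the support condition, $g$ itself satisfies $|g|\le Cr^{-d}e$ and $|g(x)-g(x')|\le Cr^{-d-\gamma}|x-x'|^\gamma(e(x)+e(x'))$. Since $\E\exp(|\Sigma^{1/2}\zeta|/R)\le C$, averaging gives \eqref{eq:g0} and \eqref{eq:g1}. These bounds also hold for $\bar g=g_{\Sigma-\lambda I}$, and $g_\Sigma(x)=\E\bar g(x+\sqrt\lambda\,\zeta)$. Gaussian integration by parts yields
\[
D^mg_\Sigma(x)=\lambda^{-m/2}\,\E\big[(\bar g(x+\sqrt\lambda\,\zeta)-\bar g(x))\,\mathrm{He}_m(\zeta)\big],
\]
where $\mathrm{He}_1(\zeta)=\zeta$ and $\mathrm{He}_2(\zeta)=\zeta\zeta^\top-I$. This proves \eqref{eq:g2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Let $\Xi_i=\int_{t_i}^{t_{i+1}}c(v,y,A_i)\,\dd v$ and $\tau_k=t_N-t_{k+1}$. For small $h_0$, conditions (H.\ref{H1}) and (H.\ref{H2}) give
\[
0\le\Xi_i\le K^2h_iI,\qquad\E\Xi_i\ge h_i(K^{-1}-Kh^\kappa)I\ge h_iI/(2K).
\]
Since $\sum_{k<i<N}h_i^2\le h\tau_k$, Hoeffding's inequality applied to each entry of $\Sigma_k$ shows that $\mathbb P(\lambda_k<\tau_k/(4K))\le Ce^{-\tau_k/(Ch)}$. As $h\le r^2$, it follows that
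\[
\E(\lambda_k+r^2)^{-q}\le C_qR_k^{-2q}+Cr^{-2q}e^{-\tau_k/(Cr^2)}\le C_qR_k^{-2q}.
\]

For the second claim, put $\theta=\gamma/2$ and recall that $\Sigma_{k-1}=\Sigma_k+\Xi_k$. By the L\"owner--Heinz inequality, the map $M\mapsto M^{\theta-1}$ is decreasing on positive definite matrices. For $0<\eta\le K^2h_k$, we thus have
\begin{align*}
\tr(\Sigma_{k-1}+\eta I)^\theta-\tr(\Sigma_k+\eta I)^\theta&=\theta\int_0^1\tr\big[\Xi_k(\Sigma_k+v\Xi_k+\eta I)^{\theta-1}\big]\dd v
\ge\theta\tr\big[\Xi_k(\Sigma_k+2K^2h_kI)^{\theta-1}\big].
\end{align*}
Let $\eta\downarrow0$ and condition on $\mathcal A_k=\sigma(A_i:i>k)$, which is independent of $\Xi_k$. This gives
\[
h_k(\lambda_k+h_k)^{\theta-1}\le C\,\E\big[\tr\Sigma_{k-1}^\theta-\tr\Sigma_k^\theta\,\big|\,\mathcal A_k\big].
\]
A nonempty set $I_m$ is an interval $\{k_1,\dots,k_2\}$. For $k\in I_m$, the variable $\lambda_{k_2}$ is $\mathcal A_k$-measurable and $\lambda_k\ge\lambda_{k_2}$. Multiply the last inequality by $(\lambda_{k_2}+r^2)^{-q}$, take expectations and sum over $k\in I_m$. The right side telescopes, so the sum in the lemma is at most
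\[
C\,\E\big[(\lambda_{k_2}+r^2)^{-q}\tr\Sigma_{k_1-1}^\theta\big]\le C_qR_{k_2}^{-2q}R_{k_1}^{\gamma}\le C_q(2^mr)^{\gamma-2q}.
\]
Here we used $\Sigma_{k_1-1}\le K^2(\tau_{k_1}+h)I\le K^2R_{k_1}^2I$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BJ} O. Bencheikh and B. Jourdain, \emph{Convergence in total variation of the Euler--Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise}, arXiv:2005.09354.

\bibitem{BT} C. Bender and N. T. Thuan, \emph{On the grid-sampling limit SDE}, preprint, 2024.

\bibitem{CL} R. Carmona and M. Lauri\`ere, \emph{Reconciling discrete-time mixed policies and continuous-time relaxed controls in reinforcement learning and stochastic control}, preprint, 2025.

\bibitem{FIM} M. Fitoussi, E. Issoglio and S. Menozzi, \emph{Weak error on the densities for the Euler scheme of stable additive SDEs with Besov drift}, arXiv:2512.15299.

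\bibitem{FM} M. Fitoussi and S. Menozzi, \emph{Weak error on the densities for the Euler scheme of stable additive SDEs with H\"older drift}, arXiv:2410.10250.

\bibitem{Hol} T. Holland, \emph{A note on the weak rate of convergence for the Euler--Maruyama scheme with H\"older drift}, arXiv:2206.12830.

\bibitem{JOZ} Y. Jia, D. Ouyang and Y. Zhang, \emph{Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning}, arXiv:2503.09981.

\bibitem{JWYY} Y. Jia, X. Wei, X. Yu and F. Yuan, \emph{Diffusion limit of mean-field MDPs with randomized policies and common noises}, arXiv:2612.38391.

\bibitem{JM} B. Jourdain and S. Menozzi, \emph{Weak error for SDEs with additive stable noise and singular drift: choose the test function in the same space as the drift!}, arXiv:2604.20323.

\bibitem{KMa} V. Konakov and E. Mammen, \emph{Local limit theorems for transition densities of Markov chains converging to diffusions}, Probab. Theory Related Fields, 117 (2000), pp. 551--587.

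\bibitem{KM} V. Konakov and S. Menozzi, \emph{Weak error for the Euler scheme approximation of diffusions with non-smooth coefficients}, Electron. J. Probab., 22 (2017), pp. 1--47.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{MP} R. Mikulevi\v cius and E. Platen, \emph{Rate of convergence of the Euler approximation for diffusion processes}, Math. Nachr., 151 (1991), pp. 233--239.

\bibitem{MZ} R. Mikulevi\v cius and C. Zhang, \emph{On the rate of convergence of weak Euler approximation for non-degenerate SDEs}, arXiv:1009.4728.

\bibitem{PZZ} H. Pham, Y. P. Zhang and Y. Zhu, \emph{Discretization error from regularized reinforcement learning to continuous-time stochastic control}, arXiv:2604.21179.

\bibitem{Rom} M. Romito, \emph{A simple method for the existence of a density for stochastic evolutions with rough coefficients}, arXiv:1707.05042.

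\bibitem{TT} D. Talay and L. Tubaro, \emph{Expansion of the global error for numerical schemes solving stochastic differential equations}, Stochastic Anal. Appl., 8 (1990), pp. 483--509.

\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou, \emph{Reinforcement learning in continuous time and space: a stochastic control approach}, J. Mach. Learn. Res., 21 (2020), pp. 1--34.

\end{thebibliography}

\end{document}
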